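# On optimal cutoff functions in second-order conditions for elliptic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tracking problems for monotone semilinear elliptic equations in two and three dimensions, with box constraints and without a Tikhonov term. At a stationary point the curvature coefficient of the second variation may be negative. Fuica and Jork showed that a cutoff estimate can nevertheless give coercivity in the linearized state. We determine exactly what such estimates can prove. Adding a nonnegative absorption term to the state equation and correcting the target produces a family of problems with the same stationary control, adjoint state and curvature. We show that the second variation is coercive on an extended critical cone, uniformly in this family, if and only if a single cutoff function proves it. This in turn is equivalent to the solvability of one pointwise differential inequality. The optimal constants agree, and nothing is assumed about the level sets of the adjoint state. If the adjoint state changes sign and has only nondegenerate zeros, a similar duality characterizes uniform quadratic growth. The multipliers also give an explicit radius of optimality and a sufficient condition for global optimality. Examples show that uniform coercivity can coincide with coercivity for the original problem, and that it can be strictly stronger.

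## 1. Introduction

Sufficient second-order conditions certify that a stationary point of a nonconvex optimal control problem is a local solution. They are also the usual hypothesis behind stability and discretization error estimates. For problems without a Tikhonov term, Casas [4] introduced coercivity of the second variation in the linearized state on an extended critical cone; see also Casas and Mateos [5]. For bang-bang controls, conditions that exploit the growth of the first-order term were developed in [6, 9].

These conditions range over infinite-dimensional cones and are difficult to check. With a Tikhonov term, there are numerical verification methods [16]. There is also a smallness condition on the adjoint state that implies global optimality [2], but its bound tends to zero with the Tikhonov parameter. For the unregularized problem, Fuica and Jork [12] recently gave two quantitative conditions that allow negative curvature. The first comes from a cutoff (Caccioppoli) estimate, and the second from a decay estimate along regular level sets of the adjoint state. The purpose of this paper is to find the exact reach of this approach.

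Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded domain, let $\alpha<\beta$, and set $\mathcal U:=\{u\in L^2(\Omega):\alpha\le u\le\beta\}$. We consider

$$
\min_{u\in\mathcal U}\ J(u):=\frac12\int_\Omega (y_u-y_d)^2\,dx, \tag{P}
$$

where

$$
-\operatorname{div}(A\nabla y_u)+f(\cdot,y_u)=u\ \text{ in }\Omega,\qquad y_u=0\ \text{ on }\partial\Omega. \tag{1.1}
$$

The data are those of [12]; see Assumption 2.1. Let $\bar u$ be stationary, with state $\bar y$ and adjoint state $\bar p\not\equiv0$. Put

$$
a:=f_y(\cdot,\bar y),\qquad c:=1-\bar p f_{yy}(\cdot,\bar y),\qquad L:=-\operatorname{div}(A\nabla\,\cdot)+a,\qquad D:=[\bar p\neq0],
$$

and let $\mathfrak a$ be the bilinear form of $L$. The classical condition asks for $\tau,\kappa>0$ such that

$$
J''(\bar u)[h,h]=\int_\Omega c\,z_h^2\,dx\ \ge\ \kappa\|z_h\|_{L^2(\Omega)}^2\qquad\forall h\in C^\tau_{\bar u}. \tag{1.2}
$$

Here $z_h=L^{-1}h$, and $C^\tau_{\bar u}$ consists of the tangent directions that vanish on $[|\bar p|>\tau]$.

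A cutoff proof of (1.2) tests the linearized equation with $\psi z_h$, where $\psi\ge0$ is supported in $D$. The constant that it yields is

$$
\lambda(\psi):=\inf\Big\{\int_\Omega cz^2\,dx+2\,\mathfrak a(z,\psi z)\ :\ z\in H_0^1(\Omega),\ \|z\|_{L^2(\Omega)}=1\Big\}.
$$

The function $\lambda$ is concave, and we set

$$
\kappa^*:=\sup\{\lambda(\psi):0\le\psi\in C_c^\infty(D)\}. \tag{1.3}
$$

Our central question is the following.

*Which stationary points can be certified by a cutoff function, and what does the best cutoff give?*

There is an obstruction. For $0\le b\in L^\infty(\Omega)$, let $(P_b)$ be problem (P) with $f$ and $y_d$ replaced by

$$
f_b(x,y):=f(x,y)+b(x)\big(y-\bar y(x)\big),\qquad y_{d,b}:=y_d-b\bar p. \tag{1.4}
$$

This problem has the same $\bar u$, $\bar y$, $\bar p$ and $c$, while $L$ becomes $L+b$. A cutoff proof for (P) is also a proof for every $(P_b)$. We show that this is the only obstruction: (1.2) holds for all $(P_b)$ with common constants if and only if $\kappa^*>0$.

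Equivalently, there are $\kappa>0$, a Lipschitz function $\zeta\ge0$ vanishing on $[\bar p=0]$, and a positive function $\varphi$ on $[\zeta>0]$ such that

$$
c-A\nabla\zeta\cdot\nabla\zeta+\zeta^2\,\frac{L\varphi}{\varphi}\ \ge\ \kappa\qquad\text{a.e. in }\Omega. \tag{1.5}
$$

Checking (1.5) requires no Poincaré constant, eigenvalue bound or geometric information. For example, taking $\zeta$ and $\varphi$ proportional to $|\bar p|$ shows that (1.2) holds as soon as

$$
\operatorname*{ess\,inf}_\Omega\Big\{c+\theta\big(\bar p\,(\bar y-y_d)-A\nabla\bar p\cdot\nabla\bar p\big)\Big\}>0 \tag{1.6}
$$

for some constant $\theta\ge0$.

The contributions are as follows.

1. As $\tau\downarrow0$, the best coercivity constant common to all $(P_b)$ converges to $\kappa^*$ (Theorem 5.3). The limit does not change if the sign conditions are removed from the cone. Both conditions of [12] imply $\kappa^*>0$.
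2. A multiplier gives an explicit radius of optimality. Under an additional bound on its size, and with curvature and absorption estimated over the range of the admissible states, it gives global optimality (Theorem 6.1).
3. Suppose that $\bar p$ changes sign and that $\nabla\bar p\ne0$ at all its zeros in $\overline\Omega$. Then a second duality formula gives the best quadratic growth constant common to all $(P_b)$ (Theorem 6.4). The multiplier no longer has to vanish on the switching surface.
4. In a radial example, $\kappa^*>0$ is exactly the range of validity of (1.2) for (P) itself, and it includes cases missed by both conditions of [12]. In a second example, (1.2) holds for (P), but $\bar u$ is not a local solution of some $(P_b)$. Thus our characterizations concern the family $(P_b)$, and cutoffs cannot prove every instance of (1.2).

In the language of control theory, Theorem 5.3 is a lossless S-procedure [15] with a continuum of constraints. Its proof uses the convexity of the Dirichlet integral in the square of a function [3] and a separation argument in the manner of Fan [10]. The same change of variables underlies exact relaxations of finite-dimensional quadratic programs with a suitable sign pattern [8, 13]. Pointwise dual bounds for other variational problems are studied in [11]. A constant multiplier appears implicitly in [2]. The surface term in Theorem 6.4 is the one found by Christof and Wachsmuth [9] for a single bang-bang problem; what is new there is the dual formula.

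Section 2 fixes the setting. Sections 3 and 4 give a necessary and a sufficient condition for uniform coercivity, and Section 5 shows that they coincide. Section 6 treats local and global optimality, and Section 7 contains the examples. Two auxiliary results are in the appendix.

## 2. Standing assumptions and preliminaries

**Assumption 2.1.**

1. $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded $C^{1,1}$ domain.
2. $A$ is symmetric and Lipschitz on $\overline\Omega$, with eigenvalues in $[\lambda_A,\Lambda_A]\subset(0,\infty)$.
3. $f$ is a Carathéodory function of class $C^2$ in $y$, with $f(\cdot,0)\in L^\infty(\Omega)$ and $f_y\ge0$. For $y$ in bounded sets, $f_y$ and $f_{yy}$ are bounded, and $f_{yy}$ is uniformly continuous in $y$, uniformly in $x$.
4. $y_d\in L^q(\Omega)$ for some $q>n$.

We use the standard facts collected in [12, Section 2]. The states belong to $H_0^1(\Omega)\cap C(\overline\Omega)$, and $J$ is of class $C^2$ on $L^2(\Omega)$. The adjoint state solves $L\bar p=\bar y-y_d$ with zero boundary values, and $\bar p\in W^{2,q}(\Omega)\subset C^1(\overline\Omega)$. Stationarity means that

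$$
\bar u=\alpha\ \text{ a.e. on }D^+:=[\bar p>0],\qquad \bar u=\beta\ \text{ a.e. on }D^-:=[\bar p<0].
$$

Throughout, $\bar u$ is stationary and $\bar p\not\equiv0$. (If $\bar p\equiv0$, then $\bar y=y_d$ and $c\equiv1$.) The set $[\bar p=0]$ is taken in $\overline\Omega$, so it contains $\partial\Omega$. With $m:=\|f_{yy}(\cdot,\bar y)\|_{L^\infty(\Omega)}$ we have

$$
|c-1|\le m|\bar p|. \tag{2.1}
$$

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $|\xi|_A^2:=A\xi\cdot\xi$. Unmarked integrals are Lebesgue integrals over $\Omega$. For $\tau>0$, let

$$
K^\tau:=\{h\in L^2(\Omega):h=0\text{ a.e. on }[|\bar p|>\tau]\},
$$

$$
C^\tau_{\bar u}:=\{h\in K^\tau:h\ge0\text{ a.e. on }[\bar u=\alpha],\ h\le0\text{ a.e. on }[\bar u=\beta]\}.
$$

For Lipschitz $\zeta$ and for $\psi\in W^{2,q}(\Omega)$, the form $\mathfrak a(z,w)=\int (A\nabla z\cdot\nabla w+azw)$ satisfies

$$
\mathfrak a(z,\zeta^2z)=\mathfrak a(\zeta z,\zeta z)-\int|\nabla\zeta|_A^2z^2, \tag{2.2}
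$$

$$
\mathfrak a(z,\psi z)=\int\psi|\nabla z|_A^2+\int\Big(a\psi-\tfrac12\operatorname{div}(A\nabla\psi)\Big)z^2. \tag{2.3}
$$

These identities hold for $z\in H^1_0(\Omega)$. They also hold for $z\in H^1_{\rm loc}(U)$ if $\zeta$ and $\psi$ have compact support in the open set $U$.

The letter $b$ always denotes a nonnegative function in $L^\infty(\Omega)$. Problem $(P_b)$ satisfies Assumption 2.1, and we denote its objective and states by $J_b$ and $y_{b,u}$. Since $y_{b,\bar u}=\bar y$ and $(L+b)\bar p=\bar y-y_{d,b}$, the control $\bar u$ is stationary for $(P_b)$ with adjoint state $\bar p$. Moreover,

$$
J_b''(\bar u)[h,h]=\int c\,z_{b,h}^2,\qquad z_{b,h}:=(L+b)^{-1}h .
$$

**Definition 2.2.** The uniform coercivity constant on $C^\tau_{\bar u}$ is

$$
\kappa_C(\tau):=\inf_b\ \inf_{0\ne h\in C_{\bar u}^\tau}\frac{J_b''(\bar u)[h,h]}{\|z_{b,h}\|^2}.
$$

We define $\kappa_K(\tau)$ in the same way with $K^\tau$. Both are nonincreasing in $\tau$, and $\kappa_K\le\kappa_C$.

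**Lemma 2.3.** *Let $u\in\mathcal U$, $h:=u-\bar u$, $w:=y_{b,u}-\bar y$ and $\mathcal R:=f(\cdot,\bar y+w)-f(\cdot,\bar y)-aw$. Then $(L+b)w+\mathcal R=h$ and*

$$
J_b(u)-J_b(\bar u)=\int|\bar p||h|+\frac12\int w^2-\int\bar p\,\mathcal R. \tag{2.4}
$$

*Proof.* The first claim follows by subtracting the state equations. The adjoint equation then gives $\int(\bar y-y_{d,b})w=\int\bar p(h-\mathcal R)$. Finally, $\bar ph=|\bar p||h|$ by stationarity. ∎

## 3. A necessary condition for uniform coercivity

We first show that every nonnegative subsolution is a limit of linearized states of the problems $(P_b)$.

**Lemma 3.1.** *Let $0\le w\in H_0^1(\Omega)$ and $h\in H^{-1}(\Omega)$ satisfy $Lw\le h$. Then there are $0\le b_j\in L^\infty(\Omega)$ such that $(L+b_j)^{-1}h\to w$ in $L^2(\Omega)$.*

*Proof.* Let $e_j:=(L+j)^{-1}(h-Lw)$. The weak maximum principle gives $e_j\ge0$. Testing with $e_j$ gives $j\|e_j\|^2\le C\|h-Lw\|_{H^{-1}}^2$, so $z_j:=w+e_j\to w$ in $L^2(\Omega)$.

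Set $b_j:=je_j/z_j$ where $z_j>0$, and $b_j:=0$ elsewhere. Then $0\le b_j\le j$ and $b_jz_j=je_j$. Hence $(L+b_j)z_j=Lw+(L+j)e_j=h$. ∎

Let $\mathcal S$ be the cone of functions $0\le v\in H^1_{\rm loc}(D)\cap L^2(D)$ with $Lv\le0$ weakly in $D$. No boundary condition is imposed. Define

$$
\sigma:=\inf_{0\ne v\in\mathcal S}\frac{\int_Dcv^2}{\int_Dv^2}.
$$

**Theorem 3.2.** *For every $\tau>0$, we have $\kappa_C(\tau)\le\min\{1,\sigma\}$.*

*Proof.* Suppose that $0\le w\in H_0^1(\Omega)$, $w\neq0$, and $Lw\le g$, where $g\in L^2(\Omega)$ vanishes outside $[0<\bar p<\tau]$. Then $h:=g^+$ belongs to $C^\tau_{\bar u}$, and it is nonzero by the maximum principle. Lemma 3.1 gives

$$
\kappa_C(\tau)\le\|w\|^{-2}\int cw^2. \tag{3.1}
$$

The same holds if $g$ vanishes outside $[-\tau<\bar p<0]$, since then $-h\in C^\tau_{\bar u}$.

For $\tau'\in(0,\tau)$, the open set $[0<|\bar p|<\tau']$ is nonempty. Take a smooth function $w\ge0$, $w\ne0$, supported in a ball inside this set, and take $g=Lw$. Then (2.1) and (3.1) give $\kappa_C(\tau)\le1+m\tau'$. Hence $\kappa_C(\tau)\le1$.

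Now let $0\ne v\in\mathcal S$. Its restrictions to $D^+$ and $D^-$ belong to $\mathcal S$, and one of them has a quotient no larger than that of $v$. By symmetry, we may assume that $v$ vanishes on $D^-$.

For $j>1/\tau$, choose $\chi_j\in C_c^\infty(D^+)$ with $0\le\chi_j\le1$ and $\chi_j=1$ near $[\bar p\ge1/j]$. Then $w_j:=\chi_jv\in H^1_0(\Omega)$ satisfies

$$
Lw_j\le-2A\nabla\chi_j\cdot\nabla v-v\operatorname{div}(A\nabla\chi_j).
$$

The right-hand side is in $L^2(\Omega)$ and vanishes outside $[0<\bar p<\tau]$. So (3.1) applies to $w_j$ for large $j$. Since $w_j\to v$ in $L^2(D)$, we obtain $\kappa_C(\tau)\le\sigma$. ∎

## 4. Sufficient conditions for uniform coercivity

**Proposition 4.1.** *Let $0\le\psi\in C_c^\infty(D)$ and $\operatorname{supp}\psi\subset[|\bar p|>\tau]$. Then $\kappa_K(\tau)\ge\lambda(\psi)$.*

*Proof.* Let $h\in K^\tau$ and $z=z_{b,h}$. Since $\psi h=0$, we have $\mathfrak a(z,\psi z)=-\int b\psi z^2\le0$. Thus

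$$
\int cz^2\ge\int cz^2+2\mathfrak a(z,\psi z)\ge\lambda(\psi)\|z\|^2.\qquad∎
$$

**Definition 4.2.** A *certificate of level $\kappa$* is a pair $(\zeta,\varphi)$ with the following properties.

- The function $\zeta\ge0$ is Lipschitz on $\overline\Omega$ and vanishes on $[\bar p=0]$.
- The function $\varphi$ is positive and continuous on $U:=[\zeta>0]$, and $\varphi\in H^2_{\rm loc}(U)$.
- Inequality (1.5) holds a.e. in $U$, and $c\ge\kappa$ a.e. in $\Omega\setminus U$.

**Proposition 4.3.** *If there is a certificate of level $\kappa$, then $\sigma\ge\kappa$.*

*Proof.* For $w\in C_c^\infty(U)$, Picone's identity gives

$$
\mathfrak a(w,w)-\int_U\frac{L\varphi}{\varphi}w^2=\int_U\varphi^2|\nabla(w/\varphi)|_A^2\ge0 .
$$

Since $L\varphi/\varphi\in L^2_{\rm loc}(U)$ and $H^1\subset L^4$, the resulting inequality extends to all $w\in H^1$ with compact support in $U$.

Let $v\in\mathcal S$ and $\zeta_\delta:=(\zeta-\delta)^+$. We take $w=\zeta_\delta v$ and use (1.5), (2.2) and $\mathfrak a(v,\zeta_\delta^2v)\le0$. This yields

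$$
\int_U\frac{\zeta_\delta^2}{\zeta^2}\big(\kappa-c+|\nabla\zeta|_A^2\big)v^2\le\mathfrak a(\zeta_\delta v,\zeta_\delta v)\le\int_U|\nabla\zeta|_A^2v^2 .
$$

Dominated convergence as $\delta\downarrow0$ gives $\int_U(c-\kappa)v^2\ge0$. On $D\setminus U$ we have $c\ge\kappa$. ∎

## 5. Elliptic duality

In this section, $\mu$ is either zero or a surface measure with positive continuous density on a compact $C^1$ hypersurface in $\Omega$. The second case is needed only in Section 6.2. The trace map $H_0^1(\Omega)\to L^2(\mu)$ is compact. Hence, for every $\varepsilon>0$,

$$
\int z^2\,d\mu\le\varepsilon\|z\|_{H^1}^2+C_\varepsilon\|z\|^2\qquad\forall z\in H_0^1(\Omega). \tag{5.1}
$$

For $0\le\psi\in C^\infty(\overline\Omega)$, define

$$
Q_\psi(z):=\int cz^2+2\mathfrak a(z,\psi z)-\int\psi^2z^2\,d\mu,\qquad \lambda_\mu(\psi):=\inf_{z\in H_0^1(\Omega),\ \|z\|=1}Q_\psi(z).
$$

Thus $\lambda_0=\lambda$. On the set

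$$
X:=\{(v,g)\in H_0^1(\Omega)\times L^2(\mu):v\ge0,\ g\ge0,\ \|v\|=1\}
$$

we consider

$$
F(v,g):=\int cv^2+\int g^2\,d\mu,\qquad G_\psi(v,g):=\mathfrak a(v,\psi v)-\int\psi vg\,d\mu .
$$

### 5.1. Separation and division

**Lemma 5.1.** *Let $0\le\psi_1,\dots,\psi_N\in C^\infty(\overline\Omega)$, and assume that some point of $X$ satisfies $G_{\psi_j}\le0$ for all $j$. Assume also that $\lambda_\mu(\psi)<\kappa$ for every nonnegative linear combination $\psi$ of the $\psi_j$. Then, for each $\varepsilon>0$, some point of $X$ satisfies $F<\kappa$ and $G_{\psi_j}<\varepsilon$ for all $j$.*

*Proof.* Given $(v_1,g_1),(v_2,g_2)\in X$ and $t\in(0,1)$, put

$$
v:=\big(tv_1^2+(1-t)v_2^2\big)^{1/2},\qquad g:=\big(tg_1^2+(1-t)g_2^2\big)^{1/2}.
$$

Then $(v,g)\in X$, and the Cauchy–Schwarz inequality gives

$$
|\nabla v|_A^2\le t|\nabla v_1|_A^2+(1-t)|\nabla v_2|_A^2,\qquad vg\ge tv_1g_1+(1-t)v_2g_2 .
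$$

By (2.3), the values of $F$ and $G_{\psi_j}$ at $(v,g)$ do not exceed the corresponding convex combinations. Therefore the set

$$
S:=(F,G_{\psi_1},\dots,G_{\psi_N})(X)+[0,\infty)^{N+1}
$$

is convex.

If the claim fails, $S$ is disjoint from $(-\infty,\kappa)\times(-\infty,\varepsilon)^N$. Separation then gives numbers $t_0,\dots,t_N\ge0$, not all zero, with

$$
t_0F+\sum_{j=1}^Nt_jG_{\psi_j}\ge t_0\kappa+\varepsilon\sum_{j=1}^Nt_j\qquad\text{on }X.
$$

The point at which all $G_{\psi_j}\le0$ excludes $t_0=0$, so we may take $t_0=1$. With $\psi:=\frac12\sum_{j\ge1} t_j\psi_j$, we get $F+2G_\psi\ge\kappa$ on $X$.

For $z\in H_0^1(\Omega)$ with $\|z\|=1$, the choice $(v,g)=(|z|,\psi|z|)$ gives $Q_\psi(z)\ge\kappa$. This contradicts $\lambda_\mu(\psi)<\kappa$. ∎

The next lemma allows us to divide the inequality $vLv\le vg\mu$ by $v$, although $v$ may vanish or be unbounded. Similar regularizations occur in the study of weighted Dirichlet forms [7].

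**Lemma 5.2.** *Let $U\subset\Omega$ be open, $0\le v\in H^1_{\rm loc}(U)$ and $0\le g\in L^2(\mu)$. Suppose that*

$$
\mathfrak a(v,\psi v)\le\int\psi vg\,d\mu\qquad\text{for all }0\le\psi\in C_c^\infty(U).
$$

*Then $Lv\le g\mu$ weakly in $U$.*

*Proof.* Fix $0\le\phi\in C_c^\infty(U)$ and $\varepsilon>0$. Let $\eta_\delta$ be an even standard mollifier. For small $\delta$, set

$$
s_\delta:=(\eta_\delta*v^2+\varepsilon)^{1/2},\qquad\psi_\delta:=\eta_\delta*(\phi/s_\delta).
$$

The functions $\psi_\delta$ are smooth, nonnegative, uniformly bounded, and supported in a fixed compact subset of $U$. They converge to $\phi(v^2+\varepsilon)^{-1/2}$ in $L^1$.

By the Cauchy–Schwarz inequality,

$$
|\nabla s_\delta|^2=s_\delta^{-2}|\eta_\delta*(v\nabla v)|^2\le\eta_\delta*|\nabla v|^2 .
$$

Jensen's inequality and Fubini's theorem now give

$$
\int v^2|\nabla\psi_\delta|^2\le\int s_\delta^2|\nabla(\phi/s_\delta)|^2\le2\int|\nabla\phi|^2+\frac2\varepsilon\int\phi^2\,\big(\eta_\delta*|\nabla v|^2\big).
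$$

Thus $\psi_\delta v$ is bounded in $H_0^1(\Omega)$. It therefore converges weakly to $\phi\,\Theta(v)$, where $\Theta(t):=t(t^2+\varepsilon)^{-1/2}$.

We insert $\psi_\delta$ in the hypothesis and let $\delta\downarrow0$. Since $\Theta'\ge0$ and $\Theta\le1$, we obtain

$$
\int\Theta(v)\big(A\nabla v\cdot\nabla\phi+av\phi\big)\le\mathfrak a\big(v,\phi\Theta(v)\big)\le\int\phi g\,d\mu .
$$

As $\varepsilon\downarrow0$, the left-hand side tends to $\mathfrak a(v,\phi)$, because $\nabla v=0$ a.e. on $[v=0]$. ∎

### 5.2. Main result of the section

**Theorem 5.3.** *Let Assumption 2.1 hold, and let $\bar u$ be stationary with $\bar p\not\equiv0$. Then*

$$
\lim_{\tau\downarrow0}\kappa_C(\tau)=\lim_{\tau\downarrow0}\kappa_K(\tau)=\min\{1,\sigma\}=\kappa^* .
$$

*This number is also the supremum of all $\kappa\le1$ for which a certificate of level $\kappa$ exists. In particular, the following statements are equivalent.*

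1. *There are $\tau,\kappa>0$ such that (1.2) holds for every problem $(P_b)$.*
2. *The same is true with $K^\tau$ in place of $C^\tau_{\bar u}$.*
3. *There is $0\le\psi\in C_c^\infty(D)$ with $\lambda(\psi)>0$.*
4. *There is a certificate of positive level.*

*Proof.* Proposition 4.1 and Theorem 3.2 give

$$
\kappa^*\le\lim_{\tau\downarrow0}\kappa_K(\tau)\le\lim_{\tau\downarrow0}\kappa_C(\tau)\le\min\{1,\sigma\}.
$$

*Step 1: $\min\{1,\sigma\}\le\kappa^*$.* Let $\kappa>\kappa^*$. Choose nonnegative functions $\psi_j\in C_c^\infty(D)$, $j\in\mathbb N$, such that every nonnegative $\psi\in C_c^\infty(D)$ is a $C^1$ limit of some of them, with supports in a fixed compact subset of $D$.

We apply Lemma 5.1 with $\mu=0$. Its first hypothesis is met by a function supported in $\Omega\setminus\bigcup_{j\le N}\operatorname{supp}\psi_j$. We obtain $0\le v_N\in H_0^1(\Omega)$ with

$$
\|v_N\|=1,\qquad\int cv_N^2<\kappa,\qquad\mathfrak a(v_N,\psi_jv_N)<1/N\quad(j\le N).
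$$

The sets $[\psi_j>0]$ cover $D$, so (2.3) shows that $(v_N)$ is bounded in $H^1_{\rm loc}(D)$. Along a subsequence, $v_N\to v$ weakly in $H^1_{\rm loc}(D)$ and strongly in $L^2_{\rm loc}(D)$. The limit satisfies $v\ge0$ and $\int_Dv^2\le1$.

By (2.3) and weak lower semicontinuity, $\mathfrak a(v,\psi_jv)\le0$ for all $j$. By density, the same holds for every nonnegative $\psi\in C_c^\infty(D)$. Lemma 5.2 gives $v\in\mathcal S$.

It remains to account for mass that escapes to $[\bar p=0]$. By (2.1), the set $[|\bar p|<\delta]$ contributes at most $m\delta$ to $\int|c-1|v_N^2$, and the set $[|\bar p|\ge\delta]$ is compact in $D$. Hence $\int(c-1)v_N^2\to\int_D(c-1)v^2$. It follows that

$$
\kappa\ge1+\int_D(c-1)v^2\ge1+(\sigma-1)\int_Dv^2\ge\min\{1,\sigma\}.
$$

*Step 2: certificates.* By Proposition 4.3 and Step 1, a certificate of level $\kappa\le1$ gives $\kappa\le\kappa^*$.

Conversely, let $\kappa<\kappa^*\le1$, and choose $\psi$ with $\lambda(\psi)>\kappa$. Take $0\le\chi\in C_c^\infty(D)$ with $\chi=1$ near the compact set $\operatorname{supp}\psi\cup[m|\bar p|\ge1-\kappa]$. For $\varepsilon>0$, the function $\zeta:=(2\psi+\varepsilon\chi^2)^{1/2}$ belongs to $C_c^\infty(D)$.

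By (2.2), $\mathfrak a(z,\chi^2z)\ge-C\|z\|^2$. For small $\varepsilon$ we therefore have

$$
\int cz^2+\mathfrak a(z,\zeta^2z)\ge\kappa\|z\|^2\qquad\forall z\in H_0^1(\Omega).
$$

Let $U:=[\zeta>0]$ and insert $z=w/\zeta$ with $w\in C_c^\infty(U)$. By (2.2),

$$
\mathfrak a(w,w)+\int_UWw^2\ge0,\qquad W:=\frac{c-\kappa-|\nabla\zeta|_A^2}{\zeta^2}\in L^\infty_{\rm loc}(U).
$$

Theorem A.1 provides a positive solution $\varphi\in H^2_{\rm loc}(U)$ of $L\varphi+W\varphi=0$. Thus (1.5) holds with equality on $U$. Outside $U$ we have $\chi=0$, so $c\ge\kappa$ by (2.1). ∎

**Corollary 5.4.** *Let $\theta\ge0$ be constant on each of the sets $D^+$ and $D^-$, and zero elsewhere. If (1.6) holds, then $\kappa^*>0$. In particular, (1.2) holds.*

*Proof.* Take $\zeta=\sqrt\theta\,|\bar p|$ and $\varphi=|\bar p|$. On $[\zeta>0]$, the adjoint equation gives $\zeta^2L\varphi/\varphi=\theta\bar p(\bar y-y_d)$. So (1.6) says that $(\zeta,\varphi)$ is a certificate of positive level. ∎

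**Remark 5.5.** Both conditions of [12] imply $\kappa^*>0$. To state them, let $0<\tau<k<1/m$, $\delta(k):=1-mk$ and $M(k):=\|c^-\|_{L^\infty([|\bar p|\ge k])}$. Let $C_\Omega$ be the Poincaré constant.

The first condition, [12, (1.5)], is

$$
\delta(k)(k-\tau)^2>\widehat C_0M(k),\qquad\widehat C_0:=C_\Omega^2\Lambda_A\|\nabla\bar p\|_{L^\infty}^2/\lambda_A. \tag{5.2}
$$

It corresponds to one particular certificate. Take for $\varphi$ the first Dirichlet eigenfunction of $-\operatorname{div}(A\nabla\cdot)$, and set

$$
\zeta=C_\Omega\Big(\frac{M(k)+\kappa}{\lambda_A}\Big)^{1/2}\min\Big\{1,\frac{(|\bar p|-\tau)^+}{k-\tau}\Big\}.
$$

Then (1.5) holds for all sufficiently small $\kappa>0$.

The second condition, [12, (1.9)], is

$$
M(k)<\delta(k)\big(e^{(k-\tau)/C_0}-1\big),\qquad C_0:=\widehat C^2\|\nabla\bar p\|_{L^\infty}. \tag{5.3}
$$

It assumes that the levels $s\in[\tau,k]$ of $|\bar p|$ are regular. The constant $\widehat C$ bounds the $L^2$ norm of a solution of $Lz=0$ in $[|\bar p|>s]$ by the $L^2$ norm of its trace. A function $v\in\mathcal S$ lies below the solution with the same trace, so it obeys the same bound. The coarea argument of [12] then applies to $v$ and gives $\sigma>0$.

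## 6. Application to the optimal control problem

### 6.1. Radius of optimality and global solutions

Let $y_\alpha$ and $y_\beta$ be the states of (P) for the constant controls $\alpha$ and $\beta$. Since $y_\alpha\le\bar y\le y_\beta$, comparison gives $y_\alpha\le y_{b,u}\le y_\beta$ for all $b$ and all $u\in\mathcal U$. For $R\in(0,\infty]$, define

$$
I_R(x):=\{s\in[y_\alpha(x),y_\beta(x)]:|s-\bar y(x)|\le R\},
$$

$$
a_R(x):=\min_{s\in I_R(x)}f_y(x,s),\qquad c_R(x):=\min_{s\in I_R(x)}\big(1-\bar p(x)f_{yy}(x,s)\big).
$$

Let $\mathfrak a_R$ be the form $\mathfrak a$ with $a_R$ in place of $a$.

**Theorem 6.1.** *Let $\kappa>0$, and let $\psi\ge0$ be a Lipschitz function with $\psi\min\{R,y_\beta-y_\alpha\}\le|\bar p|$. Suppose that*

$$
\int c_Rz^2+2\mathfrak a_R(z,\psi z)\ge\kappa\|z\|^2\qquad\forall z\in H_0^1(\Omega).
$$

*Then, for every $b$,*

$$
J_b(u)\ge J_b(\bar u)+\frac\kappa2\|y_{b,u}-\bar y\|^2\qquad\forall u\in\mathcal U\text{ with }\|y_{b,u}-\bar y\|_{L^\infty}\le R. \tag{6.1}
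$$

*If $R=\infty$, then $\bar u$ is the unique global solution of (P) and of every $(P_b)$.*

*Proof.* We use the notation of Lemma 2.3. Taylor's formula gives $w^2-2\bar p\mathcal R\ge c_Rw^2$. The function $w$ solves

$$
-\operatorname{div}(A\nabla w)+\tilde aw=h,\qquad\tilde a:=b+\int_0^1f_y(\cdot,\bar y+sw)\,ds\ge a_R .
$$

Testing with $\psi w$ and using $\psi|w|\le|\bar p|$ gives

$$
\mathfrak a_R(w,\psi w)\le\int\psi wh\le\int|\bar p||h|.
$$

By (2.4),

$$
2\big(J_b(u)-J_b(\bar u)\big)\ge\int c_Rw^2+2\mathfrak a_R(w,\psi w)\ge\kappa\|w\|^2 .
$$

Uniqueness follows because $w=0$ implies $h=0$. ∎

As $R\downarrow0$, we have $a_R\to a$ and $c_R\to c$ in $L^\infty(\Omega)$. So any $0\le\psi\in C_c^\infty(D)$ with $\lambda(\psi)>\kappa>0$ satisfies the hypotheses for small $R$.

**Corollary 6.2.** *Let $\theta$ be as in Corollary 5.4, and let $\kappa>0$. Suppose that, a.e. in $\Omega$,*

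$$
c_R+\theta\big(\bar p(\bar y-y_d)-(a-a_R)\bar p^2-|\nabla\bar p|_A^2\big)\ge\kappa,\qquad\theta|\bar p|\min\{R,y_\beta-y_\alpha\}\le2 .
$$

*Then (6.1) holds. For $R=\infty$, the control $\bar u$ is the unique global solution.*

*Proof.* The function $\psi:=\theta\bar p^2/2$ belongs to $W^{2,q}(\Omega)$, and

$$
-\operatorname{div}(A\nabla\psi)=\theta\big(\bar p(\bar y-y_d)-a\bar p^2-|\nabla\bar p|_A^2\big).
$$

Apply (2.3) with $a_R$ in place of $a$, drop the gradient term, and use Theorem 6.1. ∎

### 6.2. Regular switching surfaces

Condition (1.2) ignores the first-order cost of moving the switching surface. Once this cost is included, the duality describes quadratic growth itself.

**Assumption 6.3.** The set $\Sigma:=\Omega\cap[\bar p=0]$ is nonempty, and $\nabla\bar p\ne0$ at every zero of $\bar p$ in $\overline\Omega$.

Under this assumption, $\Sigma$ is a compact $C^1$ hypersurface in $\Omega$, and $\bar u$ is bang-bang. We set

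$$
\mu:=\frac{\beta-\alpha}{|\nabla\bar p|}\,\mathcal H^{n-1}|_\Sigma,\qquad\kappa^*_\Sigma:=\sup\{\lambda_\mu(\psi):0\le\psi\in C^\infty(\overline\Omega)\}.
$$

Functions in $C_c^\infty(D)$ vanish on $\Sigma$, so $\kappa^*\le\kappa^*_\Sigma$.

**Theorem 6.4.** *Let Assumptions 2.1 and 6.3 hold, and let $\kappa\in\mathbb R$.*

1. *If $\kappa<\kappa^*_\Sigma$, there is $R>0$ such that (6.1) holds for every $b$.*
2. *If $\kappa>\kappa_\Sigma^*$, there are $b$ and controls $u_t\in\mathcal U$ such that $u_t\to\bar u$ in $L^2(\Omega)$ and $y_{b,u_t}\to\bar y$ uniformly as $t\downarrow0$, while*

$$
J_b(u_t)<J_b(\bar u)+\frac\kappa2\|y_{b,u_t}-\bar y\|^2 .
$$

*Thus quadratic growth in the state holds uniformly in $b$ if and only if $\kappa_\Sigma^*>0$. If $\kappa^*_\Sigma<0$, then $\bar u$ is not a local solution of some $(P_b)$.*

*Proof of 1.* Choose $\psi$ with $\lambda_\mu(\psi)>\kappa$. The function $\lambda_\mu$ is concave, and $\lambda_\mu(1)>-\infty$ by (5.1). Replacing $\psi$ by $(1-t)\psi+t$ with small $t>0$, we may assume that $\psi>0$ on $\overline\Omega$.

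Then (2.3) and (5.1) give $Q_\psi(z)\ge\gamma_0\|z\|^2_{H^1}-C\|z\|^2$ with $\gamma_0>0$. A convex combination with $Q_\psi(z)\ge\lambda_\mu(\psi)\|z\|^2$ yields $\gamma>0$ such that

$$
Q_\psi(z)\ge\kappa\|z\|^2+\gamma\|z\|_{H^1}^2\qquad\forall z\in H_0^1(\Omega). \tag{6.2}
$$

Let $h$, $w$ and $\mathcal R$ be as in Lemma 2.3, with $\|w\|_{L^\infty}\le R\le1$. Below, $o(1)$ tends to zero as $R\downarrow0$, uniformly in $b$ and $u$. We have $\mathcal R=\frac12f_{yy}(\cdot,\bar y)w^2+o(1)w^2$. Testing the equation for $w$ with $\psi w$ gives

$$
\mathfrak a(w,\psi w)\le\int\psi wh+o(1)\|w\|^2 .
$$

Together with (2.4), this implies

$$
2\big(J_b(u)-J_b(\bar u)\big)\ge\int cw^2+2\mathfrak a(w,\psi w)-2\int\big(\psi wh-|\bar p||h|\big)-o(1)\|w\|^2 .
$$

Almost everywhere, $h=|h|\operatorname{sgn}\bar p$ and $|h|\le\beta-\alpha$. Lemma A.2, applied to $\psi w$, therefore gives

$$
2\int\big(\psi wh-|\bar p||h|\big)\le2(\beta-\alpha)\int\big(\psi w\operatorname{sgn}\bar p-|\bar p|\big)^+\le\int\psi^2w^2\,d\mu+o(1)\|w\|_{H^1}^2 .
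$$

Hence $2(J_b(u)-J_b(\bar u))\ge Q_\psi(w)-o(1)\|w\|^2_{H^1}$. For small $R$, the claim follows from (6.2).

*Proof of 2.* Let $\kappa^*_\Sigma<\kappa'<\kappa$. Choose a sequence $(\psi_j)$ that is $C^1$-dense in the nonnegative functions of $C^\infty(\overline\Omega)$, with $\psi_1=1$. A multiple of $(L^{-1}\mu,1)$ lies in $X$ and satisfies $G_\psi=0$ for all $\psi$. So Lemma 5.1 gives $(v_N,g_N)\in X$ with $F<\kappa'$ and $G_{\psi_j}<1/N$ for $j\le N$.

The bound on $F$ controls $g_N$ in $L^2(\mu)$. The bound on $G_{\psi_1}$ then controls $v_N$ in $H^1_0(\Omega)$. Along a subsequence, $g_N\rightharpoonup g$ in $L^2(\mu)$, and $v_N\to v$ weakly in $H^1_0(\Omega)$ and strongly in $L^2(\Omega)$ and $L^2(\mu)$.

By lower semicontinuity and density, $(v,g)\in X$, $F(v,g)\le\kappa'$, and $G_\psi(v,g)\le0$ for all smooth $\psi\ge0$. Lemma 5.2 gives $Lv\le g\mu$ in $\Omega$. By Lemma 3.1, there is $b$ such that $z:=(L+b)^{-1}(g\mu)$ satisfies

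$$
\int(c-\kappa)z^2+\int g^2\,d\mu<0. \tag{6.3}
$$

For fixed $b$, the left-hand side is continuous in $g\in L^2(\mu)$. We may therefore assume that $0\le g\in C_c(\Omega)$.

Set $h_t:=(\beta-\alpha)\mathbf 1_{[0<\bar p<tg]}$ and $u_t:=\bar u+h_t\in\mathcal U$. Using $\bar p$ as a local coordinate near $\Sigma$, we find, as $t\downarrow0$,

$$
\frac1t\int\phi h_t\to\int\phi g\,d\mu\quad\forall\phi\in C(\overline\Omega),\qquad\frac1{t^2}\int\bar ph_t\to\frac12\int g^2\,d\mu .
$$

The map $(L+b)^{-1}:L^2(\Omega)\to C(\overline\Omega)$ is compact. By duality, $z_{b,h_t}/t\to z$ in $L^2(\Omega)$.

The function $w_t:=y_{b,u_t}-\bar y$ satisfies $\|w_t\|_{L^\infty}\le C\|h_t\|\to0$. Lemma 2.3 gives $\|w_t-z_{b,h_t}\|\le C\|w_t\|_{L^\infty}\|w_t\|$. Hence $w_t/t\to z$ in $L^2(\Omega)$. By (2.4), the quantity

$$
\frac2{t^2}\Big(J_b(u_t)-J_b(\bar u)-\frac\kappa2\|w_t\|^2\Big)
$$

converges to the left-hand side of (6.3), which is negative. ∎

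## 7. Sharpness and instability under added absorption

Let $\Omega=B_2(0)$, $A=I$ and $r=|x|$. Let $\bar u=\alpha$ in $B_1$ and $\bar u=\beta$ elsewhere. Fix a radial function $p_0\in C^\infty(\overline\Omega)$ such that

- $p_0=1-r^2$ in $B_1$,
- $p_0<0$ for $1<r<2$,
- $p_0=0$ and $\nabla p_0\ne0$ for $r=2$.

In both examples $f(\cdot,0)=\bar u$, so $\bar y=0$. We prescribe $\bar p$ as a positive multiple of $p_0$ and set $y_d:=-L\bar p$. Then $\bar u$ is stationary and Assumption 6.3 holds.

**Example 7.1 (an exact threshold).** For constants $a,T>0$, let

$$
f(x,y)=a(e^y-1)+\bar u(x),\qquad\bar p=Tp_0/a.
$$

Then $c=1-Tp_0$, which is negative near the origin if $T>1$. Let $\varphi_0$ be a positive radial solution of $\Delta\varphi_0=a\varphi_0$ in $\mathbb R^n$, and put

$$
T_*:=\frac{\int_{B_1}\varphi_0^2}{\int_{B_1}(1-r^2)\varphi_0^2},\qquad\kappa:=1-\frac T{T_*}=\frac{\int_{B_1}c\varphi_0^2}{\int_{B_1}\varphi_0^2}.
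$$

We claim that $\kappa^*=\kappa$, and that (1.2) holds for (P) itself if and only if $T<T_*$.

For the lower bound, define a radial function $\psi$ by $\psi=0$ for $r\ge1$ and

$$
-r^{n-1}\varphi_0^2\,\psi'(r)=\int_0^r(\kappa-c)\varphi_0^2\,s^{n-1}\,ds\qquad(r<1).
$$

Since $c$ increases with $r$ in $B_1$, the right-hand side is positive on $(0,1)$. It has a simple zero at $r=1$. So $\zeta:=\sqrt{2\psi}$ is Lipschitz and positive in $B_1$. With $\varphi:=\zeta\varphi_0$, we compute in $B_1$

$$
-|\nabla\zeta|^2+\zeta^2\frac{L\varphi}{\varphi}=-\varphi_0^{-2}\operatorname{div}(\varphi_0^2\nabla\psi)=\kappa-c .
$$

Outside $B_1$ we have $c\ge1$. Thus $(\zeta,\varphi)$ is a certificate of level $\kappa$.

For the upper bound, take a smooth bump $\omega_\delta\ge0$ supported in $[1-\delta,1+\delta]$, nondecreasing for $r<1$ and nonincreasing for $r>1$. Let $\chi_\delta$ solve $-r^{n-1}\varphi_0^2\chi_\delta'=\omega_\delta$, scaled so that it decreases from $1$ to $0$. Then

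$$
h_\delta:=L(\varphi_0\chi_\delta)=r^{1-n}\omega_\delta'/\varphi_0
$$

belongs to any given $C^\tau_{\bar u}$ once $\delta$ is small. Its linearized state tends to $\varphi_0\mathbf 1_{B_1}$ in $L^2(\Omega)$. So the constant in (1.2) cannot exceed $\kappa$, which proves the claim.

Since $\varphi_0$ increases with $r$, we have $T_*>(n+2)/2$. Moreover, $T_*\to(n+2)/2$ as $a\to0$, and $T_*\to\infty$ as $a\to\infty$. We compare the available criteria with this threshold.

- *Condition (5.2).* For $T>1$ we have $M(k)=T-1$, $\delta(k)k^2\le4/(27a^2)$ and $\widehat C_0\ge16T^2/(\pi a)^2$. So (5.2) forces $T^2(T-1)<\pi^2/108$, and hence $T<1.1$.
- *Condition (5.3).* It fails for $T=2<T_*$ when $a$ is small. Indeed, $[\bar p>\tau]$ is a ball of radius at least $1/\sqrt2$, and testing with $\varphi_0$ gives $\widehat C^2\ge1/5$. Thus $C_0\ge4/(5a)$. With $s=ak\in(0,1)$, the right-hand side of (5.3) is at most $(1-s)(e^{5s/4}-1)<1=M(k)$.
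- *The explicit test (1.6).* Take $\theta=a^2/((2n+4)T)$ on $B_1$ and $\theta=0$ elsewhere. The expression in (1.6) is then at least $1-2T/(n+2)$. So the test covers all $T<(n+2)/2$ and is sharp as $a\to0$. For these $T$, Corollary 6.2 gives global optimality once $\beta-\alpha$ is small, because $\|y_\beta-y_\alpha\|_{L^\infty}\le C(\beta-\alpha)$.
- *The surface criterion.* For the constant multiplier $\psi=T/(2a)$,

$$
Q_\psi(z)\ge\|z\|^2+2\psi\Big(\|\nabla z\|^2-\frac{\beta-\alpha}8\int_{\partial B_1}z^2\,d\mathcal H^{n-1}\Big).
$$

  We have $\int_{\partial B_1}z^2\,d\mathcal H^{n-1}\le\|\nabla z\|^2$ on $H_0^1(B_2)$. So $\kappa_\Sigma^*\ge1$ for every $T$ if $\beta-\alpha\le8$. In this case Theorem 6.4 gives quadratic growth even when (1.2) fails.

**Example 7.2 (absorption can destroy optimality).** Let $E_+\subset[x_1>0]$ and $E_-\subset[x_1<0]$ be balls with closures in $B_1$. For $M,N>0$, take $\bar p=p_0$ and

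$$
f(x,y)=\bar u(x)+\int_0^ye^{\ell(x)s}\,ds,\qquad\ell:=\big(M\mathbf 1_{E_+}-N\mathbf 1_{E_-}\big)/p_0 .
$$

Then $L=-\Delta+1$ and $c=1-M\mathbf 1_{E_+}+N\mathbf 1_{E_-}$.

Let $\omega$ vanish in $B_1$ and be the radial solution of $L\omega=0$ for $r>1$ with $\omega(1)=0$ and $\omega'(1)=1$. For large $C$, the function $v:=(\sinh x_1-C\omega)^+$ belongs to $H_0^1(\Omega)$. Kato's inequality gives $Lv\le C\mathcal H^{n-1}|_\Sigma=g\mu$ with a constant $g$.

For every smooth $\psi\ge0$, we therefore have $2\mathfrak a(v,\psi v)-\int\psi^2v^2\,d\mu\le\int g^2\,d\mu$. Since $v$ vanishes on $E_-$,

$$
\kappa^*_\Sigma\|v\|^2\le\|v\|^2-M\int_{E_+}v^2+\int g^2\,d\mu .
$$

Fix $M$ so large that the right-hand side is negative. Then $\kappa^*\le\kappa^*_\Sigma<0$ for every $N$.

Now fix $\tau>0$ such that the ball $B:=[p_0>\tau]$ contains $\overline{E_+}\cup\overline{E_-}$. We claim that (1.2) holds for (P) with $\kappa=1/2$ when $N$ is large. Otherwise, along a sequence $N\to\infty$, there are functions $z_N$ with

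$$
\|z_N\|=1,\qquad Lz_N=0\text{ in }B,\qquad M\int_{E_+}z_N^2>\frac12+N\int_{E_-}z_N^2 .
$$

A subsequence converges locally uniformly in $B$ to a solution of $Lz=0$ that vanishes on $E_-$ but not on $E_+$. This contradicts analyticity.

For large $N$, the control $\bar u$ thus satisfies (1.2) and is a strict local solution of (P) by [4]. Yet no cutoff function proves (1.2). By Theorem 6.4, $\bar u$ is not even a local solution of some $(P_b)$.

## Appendix A. Auxiliary results

The first result is the Agmon–Allegretto–Piepenbrink theorem [1, 14], applied on each connected component. The $H^2_{\rm loc}$ regularity follows from the Lipschitz continuity of $A$.

**Theorem A.1.** *Let $U\subset\Omega$ be open and $W\in L^\infty_{\rm loc}(U)$. Suppose that $\mathfrak a(w,w)+\int_UWw^2\ge0$ for all $w\in C_c^\infty(U)$. Then $L\varphi+W\varphi=0$ has a positive continuous solution $\varphi\in H^2_{\rm loc}(U)$.*

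**Lemma A.2.** *Let Assumption 6.3 hold. For every $\varepsilon>0$ there is $\rho>0$ such that all $z\in H_0^1(\Omega)$ with $\|z\|_{L^\infty}\le\rho$ satisfy*

$$
2\int\big(z\operatorname{sgn}\bar p-|\bar p|\big)^+\le\int_\Sigma\frac{z^2}{|\nabla\bar p|}\,d\mathcal H^{n-1}+\varepsilon\|z\|_{H^1}^2 .
$$

*Proof.* By symmetry, it suffices to bound the integral over $D^+$, with $(z^+)^2$ in the surface term.

Let $\delta\in(0,1/4)$. Approximating $\nabla\bar p/|\nabla\bar p|^2$ near $[\bar p=0]$, we find $\rho_0>0$ and a field $Y\in C^1(\overline\Omega;\mathbb R^n)$ with $|Y\cdot\nabla\bar p-1|\le\delta$ on $[|\bar p|\le\rho_0]$.

Let $\rho\le\rho_0$, and put $k:=(z-\bar p)^+$ on $D^+$ and $I:=\int_{D^+}k$. Then $0\le k\le\rho$, and $k$ vanishes where $\bar p>\rho$. Its trace is $z^+$ on $\Sigma$ and zero on $\partial\Omega$. The divergence theorem for $k^2Y$ on $D^+$ gives

$$
2\int_{D^+}kY\cdot\nabla\bar p=\int_\Sigma(z^+)^2\frac{Y\cdot\nabla\bar p}{|\nabla\bar p|}\,d\mathcal H^{n-1}+2\int_{D^+}kY\cdot\nabla z+\int_{D^+}k^2\operatorname{div}Y .
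$$

Using $\int_{D^+}k^2\le\rho I$ and Young's inequality, we obtain

$$
\big(2-3\delta-\rho\|\operatorname{div}Y\|_{L^\infty}\big)I\le(1+\delta)\int_\Sigma\frac{(z^+)^2}{|\nabla\bar p|}\,d\mathcal H^{n-1}+\frac\rho\delta\|Y\|_{L^\infty}^2\|\nabla z\|^2 .
$$

The surface integral is at most $C\|z\|_{H^1}^2$. The claim follows by choosing first $\delta$ and then $\rho$ small. ∎

## References

[1] S. Agmon, *On positivity and decay of solutions of second order elliptic equations on Riemannian manifolds*, in Methods of Functional Analysis and Theory of Elliptic Equations, Liguori, Naples, 1983, pp. 19–52.

[2] A. Ahmad Ali, K. Deckelnick, and M. Hinze, *Global minima for semilinear optimal control problems*, Comput. Optim. Appl., 65 (2016), pp. 261–288.

[3] R. Benguria, H. Brezis, and E. H. Lieb, *The Thomas–Fermi–von Weizsäcker theory of atoms and molecules*, Comm. Math. Phys., 79 (1981), pp. 167–180.

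[4] E. Casas, *Second order analysis for bang-bang control problems of PDEs*, SIAM J. Control Optim., 50 (2012), pp. 2355–2372.

[5] E. Casas and M. Mateos, *Critical cones for sufficient second order conditions in PDE constrained optimization*, SIAM J. Optim., 30 (2020), pp. 585–603.

[6] E. Casas, D. Wachsmuth, and G. Wachsmuth, *Sufficient second-order conditions for bang-bang control problems*, SIAM J. Control Optim., 55 (2017), pp. 3066–3090.

[7] P. Cattiaux and M. Fradon, *Entropy, reversible diffusion processes, and Markov uniqueness*, J. Funct. Anal., 138 (1996), pp. 243–272.

[8] J.-P. Chancelier and M. De Lara, *Conditional infimum and hidden convexity in optimization*, arXiv:2104.05266, 2021.

[9] C. Christof and G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim., 28 (2018), pp. 2097–2130.

[10] K. Fan, *Minimax theorems*, Proc. Natl. Acad. Sci. USA, 39 (1953), pp. 42–47.

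[11] G. Fantuzzi and I. Tobasco, *Sharpness and non-sharpness of occupation measure bounds for integral variational problems*, arXiv:2207.13570, 2022.

[12] F. Fuica and N. Jork, *On quantitative sufficient second-order optimality conditions for elliptic optimal control problems*, arXiv:2608.14525, 2026.

[13] S. Kim and M. Kojima, *Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations*, Comput. Optim. Appl., 26 (2003), pp. 143–154.

[14] Y. Pinchover and G. Psaradakis, *On positive solutions of the $(p,A)$-Laplacian with potential in Morrey space*, Anal. PDE, 9 (2016), pp. 1317–1358.

[15] I. Pólik and T. Terlaky, *A survey of the S-lemma*, SIAM Rev., 49 (2007), pp. 371–418.

[16] A. Rösch and D. Wachsmuth, *Numerical verification of optimality conditions*, SIAM J. Control Optim., 47 (2008), pp. 2557–2581.
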